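# The limits of oracle inference in the Least Trimmed Squares model with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Least Trimmed Squares (LTS) model, the 'outlier' errors fall outside the realized range of the 'good', normal errors. We determine for how many regressors $p$ a coefficient can be estimated as if the 'good' observations were known. The 'outliers' have arbitrary regressors, and their proportion is unknown but bounded by a constant below one half. The 'good' regressors are i.i.d., sub-Gaussian and not concentrated near hyperplanes, the regressor of interest follows a normal linear regression on the others, and $p\le n/(\log n)^4$. If all regressors are independent of the 'good' errors, oracle inference is possible throughout this range. If the 'outlier' regressors may depend on the 'good' errors, the minimax rate is $n^{-1/2}+p^2/(n^2\log n)$, and oracle inference is possible if and only if $p=\mathrm o\{n^{3/4}(\log n)^{1/2}\}$. For well-conditioned regressors and a small constant proportion of 'outliers', a polynomial time algorithm gives oracle inference for $p\le n^{1-\nu}$, $\nu>0$, in the first case and for $p\le n^{2/3}/\log n$ in the second. The exponent $2/3$ is optimal under the bipartite planted clique conjecture.

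**Keywords:** Computational lower bound, Leverage, LTS, Many regressors, Minimax rate, Oracle property, Outliers.

## 1 Introduction

Applied researchers often delete 'outliers' and then report least squares estimates with the usual standard errors. The $\epsilon$-contamination model of Huber (1964) cannot justify this, since it leaves every estimator with a worst-case bias of order $\epsilon$. Berenguer-Rico, Johansen and Nielsen (2023), henceforth BJN, found a model that can. It has $h$ 'good' observations with normal errors and $n-h$ 'outliers' with errors outside the range of the 'good' errors. The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) maximizes its likelihood. In the location-scale case with known $h$, BJN prove an oracle property: LTS is asymptotically equivalent to least squares on the 'good' observations. Berenguer-Rico and Nielsen (2024) extend this to a fixed number of regressors, with known $h$ and under conditions on the regressors.

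We ask how far the range condition alone can support oracle inference. We take $h$ to be unknown, leave the 'outlier' regressors unrestricted, and let the number of regressors $p$ grow. The 'good' regressors satisfy the conditions in §2, and $p\le n/(\log n)^4$. The answer depends on whether the 'outliers' are *exogenous*, by which we mean that all regressors are independent of the 'good' errors, as they are in BJN.

| Oracle inference | Exogenous 'outliers' | General 'outliers' |
|---|---|---|
| by some estimator | possible for $p\le n/(\log n)^4$ | possible if and only if $p=\mathrm o\{n^{3/4}(\log n)^{1/2}\}$ |
| in polynomial time | possible for $p\le n^{1-\nu}$ | possible for $p\le n^{2/3}/\log n$; hard for $p\ge n^{2/3}(\log n)^9$ |

The first row allows any fixed bound below one half on the proportion of 'outliers'. It requires the regressor of interest to be normal given the others. The second row requires a small constant proportion and well-conditioned regressors, and its hardness statement is conditional on the bipartite planted clique conjecture.

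The exponent $3/4$ arises as follows. An 'outlier' is at least about $(2\log n)^{1/2}$ away from the true regression plane. It can be close to a fitted plane if its regressor points along the estimation error, which has length $(p/n)^{1/2}$. Any $k\le p$ normal vectors have projections of about $(p/k)^{1/2}$ on the direction of their sum. So $k$ 'outliers' with ordinary regressors can hide when $(p/k)(p/n)$ exceeds $\log n$. Each of them moves a coefficient by order $1/n$. We prove that the resulting bias, $p^2/(n^2\log n)$, is of exactly the right order.

Several strands of work are related. Klooster and Nielsen (2025) study location M-estimators in the LTS model. They describe the oracle property of LTS with estimated $h$ as work in progress. Gervini and Yohai (2002) use an adaptive cut-off to obtain full efficiency in clean samples. Dimension asymptotics for M-estimators with i.i.d. errors go back to Huber (1973) and Portnoy (1985).

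Under $\epsilon$-contamination, the regression vector has minimax rate $(p/n)^{1/2}+\epsilon$ (Gao, 2020), and efficient algorithms are given by Diakonikolas et al. (2019) and Pensia et al. (2020). Consistency under a constant proportion of 'outliers' is known when only the responses are contaminated (d'Orsi et al., 2021; Diakonikolas et al., 2026). Canonne et al. (2023) show that robust testing of a mean becomes harder when the 'outliers' may depend on the 'good' data. The difference between our two columns is a phenomenon of that kind.

The model is given in §2 and the estimator in §3. The statistical limits are stated in §4 and the computational limits in §5, followed by a discussion in §6. Proofs are in Appendices A–C.

*Notation:* We write $|v|$, $|v|_1$, $|v|_\infty$ for the Euclidean, sum and maximum norms, $\|M\|$ for the spectral norm and $\preceq$ for the semi-definite order. A set $S$ has $\#S$ elements, and $\triangle$ is the symmetric difference. Functions act on vectors coordinate-wise. Positive constants $c,C$ may change from line to line. Throughout,

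$$t=(2\log n)^{1/2},\qquad q=\max(p,n^{0.6}),\qquad \kappa(k)=\{q+k\log(en/k)\}/n,\qquad \kappa(0)=q/n .$$

## 2 The LTS model with many regressors

Write $x_i=(w_i,u_i')'\in\mathbb R^p$ and $\beta=(\theta,\alpha')'$. The scalar $\theta$ is the parameter of interest, and $u_i$ collects $p-1\ge1$ controls.

**Model 2.1.** *Let $y_i=\beta'x_i+\sigma\varepsilon_i$ for $i=1,\dots,n$. Let $\zeta$ be an unknown set of $h\ge\lambda n$ indices, where $1/2<\lambda<1$.*

*For $i\in\zeta$, the pairs $(x_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is $\mathsf N(0,1)$ and independent of $x_i$.*

*For $j\notin\zeta$, either $\varepsilon_j>\max_{i\in\zeta}\varepsilon_i$ or $\varepsilon_j<\min_{i\in\zeta}\varepsilon_i$.*

*The joint distribution is otherwise unrestricted. The 'outliers' are called exogenous if $(x_1,\dots,x_n)$ is independent of $(\varepsilon_i)_{i\in\zeta}$.*

The model of BJN, read conditionally on the regressors, has exogenous 'outliers'. The general case also covers observations fabricated with knowledge of the 'good' data and the parameters, as in breakdown analysis (Donoho and Huber, 1983).

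The assumptions concern the 'good' regressors only. Fix $B\ge2$. Let $\Sigma=\mathsf Ex_ix_i'$ for $i\in\zeta$, and define $\tau>0$ by $\tau^{-2}=(\Sigma^{-1})_{11}$.

**Assumption 2.1.** *$\Sigma$ is invertible. For $i\in\zeta$, $s>0$ and $v'\Sigma v=1$,*
$$\mathsf P(|v'x_i|>s)\le2\exp(-s^2/B^2),\qquad \mathsf P(|v'x_i|\le s)\le Bs .$$

**Assumption 2.2.** *For $i\in\zeta$, $w_i=\psi'u_i+\tau\eta_i$, where $\eta_i$ is $\mathsf N(0,1)$ and independent of $u_i$.*

**Example 2.1.** Jointly normal regressors with any mean and any invertible covariance satisfy both assumptions for a universal $B$, with or without an intercept among the controls. We call the case $x_i\sim\mathsf N(0,I_p)$, $\sigma=1$ the *standard normal sub-model*. It satisfies both assumptions with $B=2$.

The constants $\lambda,B$ are fixed, while everything else may vary with $n$. The upper bounds below hold along every sequence of data generating processes that meets their assumptions, and therefore uniformly.

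For a sub-sample $S$, let $\hat\beta_S$ be the least squares estimator, $\hat\theta_S$ its first coordinate and $\mathsf{se}_S$ the usual standard error of $\hat\theta_S$. Let $\hat\sigma_S^2$ be the mean squared residual and $M_S=\sum_{i\in S}x_ix_i'$.

**Definition 2.1.** *An estimator $\hat\theta$ has the oracle property if $n^{1/2}(\tau/\sigma)(\hat\theta-\hat\theta_\zeta)\to0$ in probability, uniformly over the model considered.*

This implies that $h^{1/2}(\tau/\sigma)(\hat\theta-\theta)$ is uniformly asymptotically $\mathsf N(0,1)$.

## 3 The estimator

We apply least squares to a large sub-sample that passes three specification checks.

Let the data matrix $(X_S,y_S)$ of a sub-sample $S$ have full column rank. Denote its column space by $\mathcal V_S$ and the orthogonal projection on that space by $P_S$. Regress $w$ on $u$ within $S$, with mean squared residual $\hat\tau_S^2$, and let $z$ be the residual vector divided by $\hat\tau_S$. Let $r=(y_S-X_S\hat\beta_S)/\hat\sigma_S$. Then $z'r=0$ and $|z|^2=|r|^2=\#S$.

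Choose a constant $D$ and a sequence $L\ge1$, and put $c_L=L^{-1}\exp(-L^{-2})$.

**Definition 3.1.** *Such a sub-sample $S$ is admissible if $\#S\ge\lambda n$ and the following hold.*

*(i) For all $v\in\mathcal V_S$ and $K\subset S$, we have $\sum_{i\in K}v_i^2\le D\kappa(\#K)|v|^2$. If $\#K\ge(2\lambda-1)n$, then also $\sum_{i\in K}v_i^2\ge|v|^2/D$.*

*(ii) $|z|_\infty,|r|_\infty\le2t$, and at most $n^{0.4}$ indices have $|r_i|>0.8t$.*

*(iii) The vectors $P_S\{\cos(z/L)\sin(r/L)\}-c_Lr$ and $P_S\{\sin(z/L)\cos(r/L)\}-c_Lz$ have maximum norm at most $1/\log n$.*

Part (i) limits the joint leverage of every group of observations, and part (ii) checks the residual tails. Part (iii) checks that the derivatives of the score

$$F(S)=\sum_{i\in S}\sin(z_i/L)\sin(r_i/L)$$

behave as they do under normality. This score is a bounded version of the normal equation $z'r=0$. We define

$$\hat\zeta=\arg\max_{S\text{ admissible}}\{\#S-|F(S)|\},\qquad \hat\theta=\hat\theta_{\hat\zeta}.\tag{3.1}$$

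Ties are broken by a fixed rule, and the full sample is used if no set is admissible. The estimator uses the lower bound $\lambda$, but not $h$, $\sigma$ or $\Sigma$.

## 4 Asymptotic theory

### 4.1 The main result

**Theorem 4.1.** *Consider Model 2.1 under Assumptions 2.1, 2.2, with $2\le p\le n/(\log n)^4$. Let*
$$\varrho_n=n^{-1/2}+\frac{p^2}{n^2\log n}.$$

*(a) The minimax rate for $\theta$ is $\varrho_n$. That is, the estimator (3.1), for suitable $D$ and $L$, has $(\tau/\sigma)(\hat\theta-\theta)=\mathrm O_{\mathsf P}(\varrho_n)$, while for some $c>0$ every estimator $\check\theta$ has*
$$\liminf_{n\to\infty}\ \sup_{\mathsf P}\ \mathsf P\{(\tau/\sigma)|\check\theta-\theta|\ge c\varrho_n\}>0 .$$

*(b) An estimator with the oracle property exists if and only if $p=\mathrm o\{n^{3/4}(\log n)^{1/2}\}$.*

*(c) For exogenous 'outliers', such an estimator exists for all $p$ in the stated range.*

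*In (c), and in (b) when the condition holds, (3.1) is such an estimator, and $(\hat\theta-\theta)/\mathsf{se}_{\hat\zeta}$ is asymptotically $\mathsf N(0,1)$.*

This follows from the next two theorems.

### 4.2 The upper bound

**Theorem 4.2.** *Suppose the conditions of Theorem 4.1, and let $D$ be sufficiently large in terms of $B,\lambda$. Let $k_n=n^{0.4}+p^2/(n\log n)$ in general and $k_n=n^{0.4}$ for exogenous 'outliers'. Then, for any sequence $L\ge1$,*
$$\#(\hat\zeta\triangle\zeta)=\mathrm O_{\mathsf P}(k_n+n^{1/2}L^{-4}),\qquad n^{1/2}\frac\tau\sigma(\hat\theta-\hat\theta_\zeta)=\mathrm O_{\mathsf P}\Big(\frac{L^2k_n}{n^{1/2}}+\frac1{L^2}\Big),$$
*and $\mathsf{se}_{\hat\zeta}/\mathsf{se}_\zeta\to1$ in probability.*

The choice $L=\max\{1,(n^{1/2}/k_n)^{1/4}\}$ gives all the positive statements in Theorem 4.1. It also follows that $\#\hat\zeta/n$ estimates $h/n$ consistently.

### 4.3 The lower bound

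**Theorem 4.3.** *Let $n^{0.7}\le p\le n/(\log n)^4$ and $\Delta=\{(p-1)/(24nt)\}^2$. There are two mixtures of distributions in the standard normal sub-model, one with $\theta=0$ throughout and one with $\theta=\Delta$ throughout, whose total variation distance tends to zero.*

Thus every estimator errs by at least $\Delta/2$ with worst-case probability at least $1/2-\mathrm o(1)$. The term $n^{-1/2}$ in $\varrho_n$ is the classical bound for $h=n$, and it dominates when $p<n^{0.7}$. This gives the lower bound in Theorem 4.1(a).

If the condition in Theorem 4.1(b) fails, then $n^{1/2}\Delta\ge c$ along a subsequence. An estimator $\check\theta$ with the oracle property would have $\mathsf P(\check\theta\le0)\to1/2$ under the first mixture and $\mathsf P(\check\theta\le0)\le\Phi(-c\lambda^{1/2})+\mathrm o(1)$ under the second. This contradicts Theorem 4.3 and completes the proof of Theorem 4.1.

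The construction starts from the usual two-point argument for $\epsilon$-contamination, see Chen et al. (2018). The 'outliers' in that argument lie among the 'good' errors, so they violate Model 2.1. The new step leaves the data unchanged and moves the nuisance parameter $\alpha$. The move is chosen so that the 'good' errors remain exactly i.i.d. normal, while all 'outlier' errors leave their range.

## 5 Estimation in polynomial time

### 5.1 The algorithm

The maximization in (3.1) is combinatorial, so we also give an algorithm. It builds on covariate filtering (Pensia et al., 2020), semi-definite weighting (Cheng et al., 2019) and robust gradient descent (Prasad et al., 2020). Under $\epsilon$-contamination, such methods stop at a positive bias. Here the number of hidden 'outliers' falls as the fit improves, and this makes the iteration contract.

For a set $R$ and a budget $\Lambda$, consider the semi-definite programme

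$$\max\sum_{i\in R}\omega_i\quad\text{subject to}\quad0\le\omega_i\le1,\quad\sum_{i\in R}\omega_ix_ix_i'\preceq\Lambda I_p .$$

Take a feasible solution with value within $1/4$ of the maximum, and put $\mathrm{Screen}(R,\Lambda)=\{i\in R:\omega_i\ge1/2\}$.

Let $\mathrm{Fit}(R)=(b,s)$, where $b$ is a least absolute deviations estimator on $\mathrm{Screen}(R,Dn)$ and $s$ is its median absolute residual on that set, divided by $\Phi^{-1}(3/4)$. Let $\gamma=t^{-1/4}$.

**Algorithm 5.1.**

1. Let $R_0=\{i:|x_i|^2\le Dq\}$ and $(b,s)=\mathrm{Fit}(R_0)$. Then replace $(b,s)$ by $\mathrm{Fit}(\{i\in R_0:|y_i-b'x_i|\le ts/2\})$. Keep $s$ fixed from now on.

2. With $e_i=y_i-b'x_i$, let
$$R_1=\{i\in R_0:|e_i|\le t^{1/2}s\},\qquad R_2=\{i\in R_0:t^{1/2}s<|e_i|\le(1-3\gamma)ts\}.$$
Put $S=\mathrm{Screen}(R_1,Dn)\cup\mathrm{Screen}(R_2,n/t)$ and replace $b$ by $b+(Dn)^{-1}\sum_{i\in S}x_ie_i$. Do this $\lceil(\log n)^2\rceil$ times and call the result $\tilde b$.

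3. Let $R=R_1\cup R_2$, evaluated at $\tilde b$. From $\mathrm{Screen}(R,Dn)$, remove pairs $i\ne l$ with $|x_i'x_l|>Dtq^{1/2}$, one pair at a time, until none is left. Call the remaining set $R_3$. Return
$$\tilde\zeta=R_3\cup\mathrm{Screen}(R\setminus R_3,qt).$$

**Theorem 5.1.** *Consider Model 2.1 under Assumption 2.1. Suppose the eigenvalues of $\Sigma$ lie in $[1/B,B]$ and $p\le n^{1-\nu}$ for a fixed $\nu>0$. There are constants $D$ and $\lambda_0<1$, depending only on $B$, so that the following hold when $h\ge\lambda_0n$.*

*(a) $|\tilde b-\hat\beta_\zeta|/\sigma=\mathrm o_{\mathsf P}\{(p/n)^{1/2}\}$.*

*(b) If the 'outliers' are exogenous, or if $p\le n^{2/3}/\log n$, then*
$$n^{1/2}|\hat\beta_{\tilde\zeta}-\hat\beta_\zeta|/\sigma\overset{\mathsf P}\to0,\qquad\hat\sigma_{\tilde\zeta}/\sigma\overset{\mathsf P}\to1,\qquad\|M_{\tilde\zeta}-M_\zeta\|/n\overset{\mathsf P}\to0 .$$

By part (a), the 'outliers' cost nothing to first order when the whole vector $\beta$ is estimated, even beyond the threshold in Theorem 4.1(b). By part (b), the usual t-statistic on $\tilde\zeta$ is asymptotically $\mathsf N(0,1)$ for any non-random linear combination of the coefficients. Assumption 2.2 is not needed.

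### 5.2 A computational lower bound

We use the following form of the bipartite planted clique conjecture, see Brennan and Bresler (2020, Conjecture 2.3). As is customary in such reductions, algorithms may use real arithmetic and draw uniform and normal variables.

**Assumption 5.1.** *Let $N,d\to\infty$, each bounded by a polynomial in the other, and let $k_0=\mathrm o(N^{1/2})$, $k_1=\mathrm o(d^{1/2})$. Under $\mathsf H_0$, an $N\times d$ matrix has i.i.d. $\mathsf{Bernoulli}(1/2)$ entries. Under $\mathsf H_1$, a uniformly chosen $k_0\times k_1$ sub-matrix of such a matrix is set to one. No randomized polynomial time test has a sum of error probabilities with limit superior below one.*

**Theorem 5.2.** *Suppose Assumption 5.1 and let $n^{2/3}(\log n)^9\le p\le n/(\log n)^4$. Then every randomized polynomial time estimator $\check\theta$ satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathsf P}\ \mathsf P\{n^{1/2}|\check\theta-\theta|\ge(\log n)/2\}>0,$$
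*where the supremum is over the standard normal sub-model, for any fixed $1/2<\lambda<1$.*

For instance, at $p=n^{0.7}$ oracle inference is possible, but under the conjecture no polynomial time estimator is even uniformly $n^{1/2}$-consistent.

## 6 Discussion

*The role of exogeneity.* For a fixed number of regressors, it does not matter whether the 'outlier' regressors depend on the 'good' errors. With many regressors, this dependence decides whether standard inference is possible. The lower bounds use it, so they do not apply to the original model of BJN.

*Leverage diagnostics.* In the construction for Theorem 4.3, all $n$ observed control vectors are i.i.d. standard normal. Nothing in the controls reveals the harmful observations.

*Relation to the LTS estimator.* The lower bounds cover LTS with any data-driven choice of $h$, subject to the time constraint in Theorem 5.2. The upper bounds are attained by other sub-sample estimators and are not claimed for LTS.

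*Scope.* The results are asymptotic, and the tuning constants are chosen for the proofs. Assumption 2.1 excludes dummy variables other than an intercept. It remains open whether Theorem 5.1 extends to proportions of 'outliers' near one half. A logarithmic gap remains between Theorems 5.1 and 5.2.

## References

Berenguer-Rico, V., Johansen, S., and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. *J. Roy. Statist. Soc. B*, 85:886–912.

Berenguer-Rico, V. and Nielsen, B. (2024). Least trimmed squares: Nuisance parameter free asymptotics. Accepted in *Econometric Theory*. Earlier version: Nuffield Discussion Paper 2023-W01.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

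Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT*.

Canonne, C., Hopkins, S. B., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *Proc. FOCS*.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 46:1932–1960.

Cheng, Y., Diakonikolas, I., and Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. *Proc. SODA*.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.*, 8:745–764.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

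Diakonikolas, I., Kong, W., and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *Proc. SODA*.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

d'Orsi, T., Novikov, G., and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *Proc. ICML*.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*, 26:1139–1170.

Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.*, 30:583–616.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35:73–101.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, 1:799–821.

Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

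Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*, 43:1089–1116.

Pensia, A., Jog, V., and Loh, P.-L. (2020). Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv:2009.12976.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.*, 13:1403–1417.

Prasad, A., Suggala, A. S., Balakrishnan, S., and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. *J. Roy. Statist. Soc. B*, 82:601–627.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*, 79:871–880.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

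Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proof of the upper bound

In all appendices, $n$ is large and 'whp' means with probability tending to one. Note that $q\le n/(\log n)^4$ and that $\kappa$ is increasing on $[0,n]$.

### A.1 The 'good' observations

Let $g_i=\{(\Sigma^{-1/2}x_i)',\varepsilon_i\}'$ for all $i\le n$, and $W_S=\sum_{i\in S}g_ig_i'$.

**Lemma A.1.** *Suppose Assumption 2.1. Then, whp,*

*(a) $\|W_\zeta/h-I\|=\mathrm o(1)$, and $\|W_K\|\le Cn\kappa(\#K)$ for all $K\subset\zeta$;*

*(b) for every unit vector $v$, at most $(\lambda-1/2)n$ indices $i\in\zeta$ have $|v'g_i|\le c$;*

*(c) $\max_{i\in\zeta}|\varepsilon_i|\le t$ and $\min_{j\notin\zeta}|\varepsilon_j|\ge t-1$;*

*(d) $|\Sigma^{1/2}(\hat\beta_\zeta-\beta)|^2\le C\sigma^2q/n$, and $|x_i'(\hat\beta_\zeta-\beta)|\le\sigma$ for all $i\in\zeta$. For exogenous 'outliers', the last bound holds for all $i\le n$ with $x_i'\Sigma^{-1}x_i\le q\log n$.*

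*Here $C$ depends only on $B$.*

*Proof.* (a) The 'good' $g_i$ are sub-Gaussian with identity second moment. By Vershynin (2012, Theorem 5.39), the singular values of a matrix with $k$ such rows are within $C(p+1)^{1/2}+s$ of $k^{1/2}$, except with probability $2\exp(-cs^2)$. For the first claim take $k=h$ and $s^2=q$. For the second take $cs^2=q+2k\log(en/k)$, and sum over the at most $(en/k)^k$ sets of each size $k$.

(b) Write $v=(a',b)'$ and let $s\le1/2$. If $|b|\ge s^{1/2}$, conditioning on $x_i$ gives $\mathsf P(|v'g_i|\le s)\le s^{1/2}$. Otherwise, conditioning on $\varepsilon_i$ gives the bound $B(s+|b|)/|a|\le Cs^{1/2}$. The sets $\{g:|v'g|\le s\}$ form a class of VC dimension $\mathrm O(p)$. Their empirical frequencies are therefore uniformly within $\mathrm O_{\mathsf P}\{(p/n)^{1/2}\}$ of their probabilities (Vershynin, 2018, Theorem 8.3.23). Choose $s$ small.

(c) By Mills' ratio, $n\Phi(-t)\to0$ and $h\Phi(1-t)\to\infty$.

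(d) Given the 'good' regressors, $\hat\beta_\zeta-\beta$ is $\mathsf N(0,\sigma^2M_\zeta^{-1})$. Under exogeneity this also holds given all regressors. The first claim follows from (a), since a $\chi^2_p$ variable is at most $2q$ whp. For the indices concerned, (a) shows that $x_i'(\hat\beta_\zeta-\beta)/\sigma$ has conditional variance at most $C(q/n)\log n\le C(\log n)^{-3}$. Apply Boole's inequality. $\square$

**Lemma A.2.** *Under the conditions of Theorem 4.2, $\zeta$ is admissible whp and $F(\zeta)=\mathrm O_{\mathsf P}(n^{1/2}L^{-4})$.*

*Proof.* The elements of $\mathcal V_\zeta$ have the form $(v'g_i)_{i\in\zeta}$. So Definition 3.1(i) follows from Lemma A.1(a, b).

Let $Q$ be the projection on the column space of the 'good' controls. By (i), $\max_iQ_{ii}\le Cq/n$ whp. Condition on 'good' controls with this property. Put $\varsigma^2=h/(h-p+1)$ and
$$\tilde z=\varsigma(I-Q)\eta_\zeta,\qquad\tilde r=\varsigma(I-Q)\varepsilon_\zeta .$$
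These are independent centred normal vectors. The vectors $z,r$ arise from them by orthogonalization and scaling, so that
$$z=(1+a_1)\tilde z,\qquad r=(1+a_2)\tilde r+a_3\tilde z,\qquad a_1,a_2,a_3=\mathrm O_{\mathsf P}(n^{-1/2}).\tag{A.1}$$

*Part (ii).* The coordinates of $\tilde z,\tilde r$ have variances at most $\varsigma^2\to1$, which gives the bounds on the maximum norms. Further, whp, $|r_i|>0.8t$ implies $|\tilde r_i|>0.79\varsigma t$. The expected number of indices with the latter property is at most $2n^{1-0.79^2}=\mathrm o(n^{0.4})$.

*Part (iii).* Let $v=\cos(z/L)\sin(r/L)$, and define $\tilde v$ likewise from $\tilde z,\tilde r$. By (A.1), $|v-\tilde v|=\mathrm O_{\mathsf P}(1)$. The variable $(Q\tilde v)_i$ is odd in $\varepsilon_\zeta$, so it has mean zero. It is Lipschitz in $(\eta_\zeta,\varepsilon_\zeta)$ with constant $CQ_{ii}^{1/2}$, so it is sub-Gaussian with that scale (Boucheron et al., 2013, Theorem 5.6). Hence $|Qv|_\infty=\mathrm O_{\mathsf P}\{t(q/n)^{1/2}\}$.

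Next, $|z-\eta_\zeta|$ and $|r-\varepsilon_\zeta|$ are $\mathrm O_{\mathsf P}(q^{1/2})$. Also,
$$\mathsf E\,\eta_i\cos(\eta_i/L)\sin(\varepsilon_i/L)=0,\qquad\mathsf E\,\varepsilon_i\cos(\eta_i/L)\sin(\varepsilon_i/L)=c_L .$$
So $z'v/h$ and $r'v/h-c_L$ are $\mathrm O_{\mathsf P}\{(q/n)^{1/2}\}$. Since $P_\zeta=Q+zz'/h+rr'/h$, we get
$$|P_\zeta v-c_Lr|_\infty=\mathrm O_{\mathsf P}\{t(q/n)^{1/2}\}=\mathrm o_{\mathsf P}(1/\log n).$$
The other vector in (iii) is treated in the same way, using oddness in $\eta_\zeta$.

*The score.* Let $f(a,b)=\sin(a/L)\sin(b/L)-ab/L^2$. Then $F(\zeta)=\sum_if(z_i,r_i)$, because $z'r=0$. We have $|\nabla f(a,b)|\le CL^{-4}(|a|^3+|b|^3)$. The sum $\sum_if(\tilde z_i,\tilde r_i)$ has mean zero by symmetry. By the Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20), its variance is at most $\varsigma^2\sum_i\mathsf E|\nabla f(\tilde z_i,\tilde r_i)|^2\le CnL^{-8}$. By (A.1), it differs from $F(\zeta)$ by
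$$\mathrm O_{\mathsf P}(n^{-1/2})L^{-4}\sum_i(\tilde z_i^4+\tilde r_i^4)=\mathrm O_{\mathsf P}(n^{1/2}L^{-4}).\qquad\square$$

### A.2 Admissible sub-samples have few 'outliers'

**Lemma A.3.** *Suppose the conclusions of Lemma A.1 hold and that $\zeta$ and $S$ are admissible. Let $K=S\setminus\zeta$, $G=\zeta\setminus S$ and $k=\#K$. Suppose $\#G\le k+n^{0.55}$. Then*
$$k\le C\{n^{0.4}+p^2/(n\log n)\}.$$
*For exogenous 'outliers', also $k\le n^{0.4}+(k+\#G)/4$.*

*Proof.* The argument uses only $\mathcal V_S$, $\mathcal V_\zeta$ and the residuals of $y$. We may therefore take $\beta=0$, $\sigma=1$, $\Sigma=I$. Let $k\ge1$ and $T=S\cap\zeta$.

*1. A first bound.* As $\#T\ge(2\lambda-1)n$, Definition 3.1(i) gives $W_S\preceq DW_T\preceq DW_\zeta\preceq CnI$, and then
$$\|W_{K'}\|\le Cn\kappa(\#K')\quad\text{for all }K'\subset K.\tag{A.2}$$
The last diagonal element of $W_K$ is at least $k(t-1)^2$. Thus $k(t-1)^2\le C\{q+k\log(en/k)\}$, so either $k\le Cq/\log n$ or $\log(en/k)\ge c\log n$. In both cases,
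$$\rho=(q+k\log n)/n\le C(\log n)^{-4}.$$

*2. The fit on $S$.* Both $\kappa(k)$ and $\kappa(\#G)$ are at most $C\rho$. So $\|W_K\|+\|W_G\|\le Cn\rho$, and $W_S/h$, $W_T/h$ are within $\mathrm o(1)$ of $I$. It follows that $\hat\sigma_S\to1$. By Lemma A.1(d), $|\sum_{i\in S}x_i\varepsilon_i|\le C(nq)^{1/2}+Cn\rho$, so $|\hat\beta_S|^2\le C\rho$.

*3. The sharp bound.* By Definition 3.1(ii), all but $n^{0.4}$ of the indices $j\in K$ satisfy
$$|x_j'\hat\beta_S|\ge t-1-0.8t\hat\sigma_S\ge1+t/10.\tag{A.3}$$
Hence
$$(k-n^{0.4})t^2/100\le\|W_K\||\hat\beta_S|^2\le Cn\rho^2\le Cq^2/n+C(k\log n)^2/n .$$
The last term is $\mathrm o(kt^2)$ by step 1. Since $q^2/n\le n^{0.2}+p^2/n$, the first claim follows.

*4. Exogenous 'outliers'.* By (A.2), $|x_j|^2\le Cq$ for $j\in K$, so $|x_j'\hat\beta_\zeta|\le1$. The indices in (A.3) therefore have $|x_j'(\hat\beta_S-\hat\beta_\zeta)|\ge t/10$. The normal equations on $S$ and $\zeta$ give
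$$M_T(\hat\beta_S-\hat\beta_\zeta)=\sum_{j\in K}x_j(y_j-x_j'\hat\beta_S)-\sum_{i\in G}x_i(y_i-x_i'\hat\beta_\zeta).$$
All these residuals are bounded by $3t$, so $|\hat\beta_S-\hat\beta_\zeta|^2\le C\rho t^2(k+\#G)/n$. Summing over $K$ as in step 3 gives $k-n^{0.4}\le C\rho^2(k+\#G)$, where $\rho\to0$. $\square$

### A.3 The effect of deleting observations

The next lemma is deterministic. Its remainder is $\mathrm O(k)$ with no logarithmic factor, which is what makes the rate in Theorem 4.1 exact.

**Lemma A.4.** *Let $S$ be admissible, $K\subset S$ and $T=S\setminus K$, with $k=\#K\le n/(\log n)^2$. Then $\hat\tau_S/\hat\tau_T$ and $\hat\sigma_S/\hat\sigma_T$ are $1+\mathrm O(kt^2/n)$, and*
$$F(T)=F(S)+\frac{c_L}L\,\#T\,\frac{\hat\tau_T}{\hat\sigma_T}(\hat\theta_S-\hat\theta_T)+\mathrm O(k).$$
*The constants depend only on $D$.*

*Proof.* Put $N=\#S$ and $\rho=D\kappa(k)=\mathrm O(t^{-2})$. Since $\rho<1$, the data matrix has full rank on $T$. Let $z,r$ belong to $S$. Let $z^*,r^*\in\mathcal V_S$ be the scaled residuals computed with the coefficients and scales from $T$, but evaluated on all of $S$. Write $1_Kv$ for $v$ with its coordinates outside $K$ set to zero.

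*1. The change in the residuals.* Let $e=z$ and let $\mathcal W$ be the column space of the controls, or let $e=r$ and let $\mathcal W$ be the column space of $X_S$. Let $\Pi$ be the projection on $\mathcal W$, so that $\Pi e=0$. Then $e^*=(1+a)(e+d)$, where $d\in\mathcal W$ minimizes $|1_T(e+d)|$ and $1+a$ is the relevant ratio of scales.

The normal equations are $\Pi1_T(e+d)=0$. Hence $d=\Pi b$ with $b=1_K(e+d)$. Definition 3.1(i) gives $|d|^2=(1_Kd)'b\le\rho^{1/2}|d||b|$. With Definition 3.1(ii) we get $|b|\le2tk^{1/2}+\rho|b|$. Therefore
$$|b|\le4tk^{1/2},\qquad|b|_1\le4tk,\qquad|d|^2\le Ck,\qquad|z'b|,|r'b|\le8kt^2 .$$
Further, $(1+a)^2=(N-k)/(N+|d|^2-|b|^2)$, so $a=\mathrm O(kt^2/n)$. This proves the claim about the scales.

Now $e^*-e=ae+(1+a)\Pi b$. The matrix $\Pi$ equals $P_S-rr'/N-zz'/N$ or $P_S-rr'/N$, and $|z|_1,|r|_1\le N$. Since $kt^4=\mathrm O(n)$, we conclude that
$$|e^*-e|^2\le Ck,\qquad e^*-e=P_Sb^*\ \text{ for some }b^*\text{ with }|b^*|_1\le Ckt^2.\tag{A.4}$$

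*2. Expansion of the score.* Let $v_1=\cos(z/L)\sin(r/L)$ and $v_2=\sin(z/L)\cos(r/L)$. The sum $\sum_{i\in S}\sin(z_i^*/L)\sin(r_i^*/L)$ is within $k$ of $F(T)$. A Taylor expansion and (A.4) give
$$F(T)=F(S)+L^{-1}\{v_1'(z^*-z)+v_2'(r^*-r)\}+\mathrm O(k).$$
By (A.4) and Definition 3.1(iii),
$$v_1'(z^*-z)=(P_Sv_1)'b^*=c_Lr'b^*+\mathrm O(k)=c_Lr'(z^*-z)+\mathrm O(k).$$
Here $r'(z^*-z)=0$, because $z$ and $z^*$ lie in the column space of $X_S$. In the same way, $v_2'(r^*-r)=c_Lz'r^*+\mathrm O(k)$. As $z$ is orthogonal to $r$ and to the controls,
$$z'r^*=z'X_S(\hat\beta_S-\hat\beta_T)/\hat\sigma_T=N\hat\tau_S(\hat\theta_S-\hat\theta_T)/\hat\sigma_T .$$
Step 1 with $e=r$ shows that $z'r^*=(1+a)z'b=\mathrm O(kt^2)$. So replacing $N\hat\tau_S$ by $\#T\hat\tau_T$ changes this term by $\mathrm O(k^2t^4/n)=\mathrm O(k)$. $\square$

*Proof of Theorem 4.2.* Let $k=\#(\hat\zeta\setminus\zeta)$, $G=\zeta\setminus\hat\zeta$ and $T=\hat\zeta\cap\zeta$. By Lemma A.2, whp $\zeta$ is admissible and $|F(\zeta)|\le n^{0.55}$. Then (3.1) gives
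$$\#G+|F(\hat\zeta)|\le k+|F(\zeta)| .$$
Lemma A.3 applies. In both the general and the exogenous case it yields $k\le Ck_n+|F(\zeta)|$. Thus
$$k+\#G+|F(\hat\zeta)|+|F(\zeta)|=\mathrm O_{\mathsf P}(k_n+n^{1/2}L^{-4}),\tag{A.5}$$
which proves the first claim.

The bound (A.5) is $\mathrm o_{\mathsf P}\{n/(\log n)^2\}$. Apply Lemma A.4 with $S=\hat\zeta$ and with $S=\zeta$, for the same $T$, and subtract. This gives
$$\frac{c_L}L\,\#T\,\frac{\hat\tau_T}{\hat\sigma_T}(\hat\theta-\hat\theta_\zeta)=\mathrm O_{\mathsf P}(k_n+n^{1/2}L^{-4}).$$
We have $c_L/L\ge L^{-2}/3$ and $\#T/h\to1$. The ratios $\hat\tau_\zeta/\tau$ and $\hat\sigma_\zeta/\sigma$ tend to one in probability. By Lemma A.4, so do those for $T$ and $\hat\zeta$. This proves the second claim. It also proves the third, as $\mathsf{se}_S=\hat\sigma_S/\{\hat\tau_S(\#S-p)^{1/2}\}$. $\square$

## B Proofs of the lower bounds

### B.1 Moving the nuisance parameter

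Let $d=p-1\ge n^{0.6}$. Let $\Delta\to0$ with $n\Delta\to\infty$, and put $\theta_0=0$, $\theta_1=\Delta$. Let $f_j$ be the density of $(w,e)$ when $w$ and $e-\theta_jw$ are independent $\mathsf N(0,1)$. The total variation distance $\epsilon$ between $f_0$ and $f_1$ is at most $\Delta$. Define
$$\bar f=\frac{\max(f_0,f_1)}{1+\epsilon},\qquad\pi_j=1-\frac{f_j}{\max(f_0,f_1)} .$$

For $j=0$ or $j=1$, generate data as follows.

1. Draw $n$ i.i.d. pairs $(w_i,e_i)$ from $\bar f$. Mark each index independently with probability $\pi_j(w_i,e_i)$. Let $K$ be the marked set and $\zeta$ its complement.
2. Given $K$, and independently of the pairs, draw controls $u_i\in\mathbb R^d$ and an auxiliary vector $g$. We require that $g$ is $\mathsf N(0,I_d)$, and that the unmarked controls are i.i.d. $\mathsf N(0,I_d)$ and independent of $\{g,(u_i)_{i\in K}\}$.
3. Draw $\tilde\alpha\sim\mathsf N(0,nI_d)$ independently, and set $y_i=e_i+\tilde\alpha'u_i$.

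Given $K$, the unmarked pairs are i.i.d. with density $f_j$. The count $\#K$ is binomial with mean at most $n\Delta$, and $\bar f\le f_0+f_1$. Let $U$ be the matrix of unmarked controls and $V=(U'U)^{-1/2}$. Then, whp,
$$\#K\le2n\Delta,\qquad\max_{i\le n}(|w_i|+|e_i|)\le3t,\qquad(2n)^{-1/2}I\preceq V\preceq2n^{-1/2}I.\tag{B.1}$$

**Lemma B.1.** *Suppose that, whp, $|u_i|^2\le4d$ and $u_i'Vg\ge5t$ for all $i\in K$. Then the distribution of $(w_i,u_i,y_i)_{i\le n}$ is within $\mathrm o(1)$, in total variation, of a mixture of distributions in the standard normal sub-model with $\theta=\theta_j$.*

*Proof.* We may condition on $\#K\le2n\Delta$, so that $\#\zeta\ge\lambda n$. Put $\tilde\varepsilon_i=e_i-\theta_jw_i$ and $\tilde g=VU'\tilde\varepsilon_\zeta$. Define
$$\alpha=\tilde\alpha+V(\tilde g-g),\qquad\varepsilon_i=\tilde\varepsilon_i+u_i'V(g-\tilde g).$$
Then $y_i=\theta_jw_i+\alpha'u_i+\varepsilon_i$ for all $i$.

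*The 'good' errors.* With the projection $Q=UV^2U'$, we have $\varepsilon_\zeta=(I-Q)\tilde\varepsilon_\zeta+UVg$. Given $K,w_\zeta,U$, the vectors $\tilde\varepsilon_\zeta$ and $g$ are independent and standard normal. So $\varepsilon_\zeta$ is centred normal with covariance $(I-Q)+Q=I$. Thus, given $K$, the vectors $(w_i,u_i,\varepsilon_i)$, $i\in\zeta$, are i.i.d. standard normal.

*The 'outlier' errors.* Given $K$ and all controls, $\tilde g$ is $\mathsf N(0,I_d)$. Whp, $|Vu_i|^2\le16d/n\le16(\log n)^{-4}$ for $i\in K$. Hence $\max_{i\in K}|u_i'V\tilde g|=\mathrm o_{\mathsf P}(1)$. So, whp, all $i\in K$ satisfy
$$\varepsilon_i\ge5t-3t-1>t\ge\max_{l\in\zeta}\varepsilon_l.\tag{B.2}$$

*The parameter.* Let $Z=\{K,(w_i,u_i,\varepsilon_i)_{i\le n}\}$, so that the data are a function of $(Z,\alpha)$. Given the variables from steps 1 and 2, which determine $Z$, the vector $\alpha$ is $\mathsf N\{V(\tilde g-g),nI_d\}$. This distribution is within $n^{-1/2}|V(\tilde g-g)|=\mathrm o_{\mathsf P}(1)$ of $\mathsf N(0,nI_d)$ in total variation. At a cost of $\mathrm o(1)$, we can therefore replace $\alpha$ by an $\mathsf N(0,nI_d)$ vector that is independent of $Z$.

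At a further cost of $\mathrm o(1)$, set the marked errors to $1+\max_{l\in\zeta}\varepsilon_l$ when (B.2) fails. Given $(K,\alpha)$, the resulting distribution belongs to the standard normal sub-model. $\square$

*Proof of Theorem 4.3.* In step 2, let all $n$ controls be i.i.d. $\mathsf N(0,I_d)$. The marks then have no effect on the data, whose distribution is the same for $j=0$ and $j=1$.

With $k=\#K$, take $g=k^{-1/2}\sum_{i\in K}u_i$, or an independent normal vector if $k=0$. This meets the requirements of step 2. For $i\in K$,
$$u_i'Vg=k^{-1/2}u_i'Vu_i+k^{-1/2}\sum_{l\in K,\,l\ne i}u_i'Vu_l .$$
Whp, $d/2\le|u_i|^2\le4d$ for all $i$. By (B.1), the first term is then at least $d/(4n\Delta^{1/2})=6t$. Given $K,U,u_i$, the second term is centred normal with variance at most $|Vu_i|^2$. So it is $\mathrm o_{\mathsf P}(1)$ uniformly in $i$.

Lemma B.1 applies for both values of $j$. The two mixtures are thus within $\mathrm o(1)$ of the same distribution. $\square$

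### B.2 Reduction from bipartite planted clique

Steps 1 and 2 below use the devices of Ma and Wu (2015) and Brennan et al. (2018) for turning binary data into normal data and for cloning them.

*Proof of Theorem 5.2.* Let $\ell=\lceil\log n\rceil$, $\Delta=n^{-1/2}\log n$ and
$$N=\lceil n/\ell^8\rceil,\qquad k_0=\lfloor N^{1/2}/\ell\rfloor,\qquad k_1=\lfloor d^{1/2}/\ell\rfloor,\qquad J=\ell^9,\qquad\mu=1/\ell .$$
Suppose a polynomial time estimator has $\sup_{\mathsf P}\mathsf P(|\check\theta-\theta|\ge\Delta/2)\to0$. We construct a test for the problem in Assumption 5.1.

*1. Normal entries.* Replace each one by a draw from $\mathsf N(\mu,1)$. Replace each zero by a draw from the density proportional to $\max\{2\varphi(x)-\varphi(x-\mu),0\}$. A $\mathsf{Bernoulli}(1/2)$ entry becomes $\mathsf N(0,1)$, up to a total variation error of at most $\mathsf P\{\mathsf N(\mu,1)>(\log2)/\mu\}\le\exp(-c\ell^2)$. These errors sum to $\mathrm o(1)$ and will be ignored.

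Multiply on the right by a uniformly distributed orthogonal matrix. Under $\mathsf H_0$, the rows are i.i.d. $\mathsf N(0,I_d)$. Under $\mathsf H_1$, $k_0$ of them are shifted by $\mu k_1^{1/2}v$, where $v$ is uniform on the sphere and independent of the noise.

*2. Cloning.* Stack each row on top of $J-1$ new $\mathsf N(0,I_d)$ rows. Multiply on the left by an orthogonal matrix whose first column has all entries $J^{-1/2}$. This gives $NJ\ge n\ell$ rows with independent standard normal noise. Under $\mathsf H_1$, a proportion $\rho$ of them is shifted by $av$, where
$$\rho=k_0/N\sim\ell^3n^{-1/2},\qquad a^2=\mu^2k_1/J\sim d^{1/2}\ell^{-12}.$$
Draw $n$ of these rows without replacement. Their shift indicators are within $4n/(NJ)\le4/\ell$, in total variation, of i.i.d. $\mathsf{Bernoulli}(\rho)$ variables (Diaconis and Freedman, 1980, Theorem 4).

*3. Regression data.* Draw $j\in\{0,1\}$ with equal probabilities, and draw $n$ i.i.d. pairs $(w_i,e_i)$ from $\bar f$. With probability $\min\{1,\pi_j(w_i,e_i)/\rho\}$, let $u_i$ be the $i$th row from step 2. Otherwise let it be a new $\mathsf N(0,I_d)$ vector. Draw $\tilde\alpha\sim\mathsf N(0,nI_d)$ and set $y_i=e_i+\tilde\alpha'u_i$. Decide for $\mathsf H_1$ if $|\check\theta-\theta_j|<\Delta/2$. The non-normal draws can be made by rejection sampling, so the test runs in polynomial time, up to a vanishing failure probability.

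*4. Error probabilities.* Under $\mathsf H_0$, the data are independent of $j$. The test then decides for $\mathsf H_1$ with probability at most $1/2+\mathrm o(1)$.

Under $\mathsf H_1$, note that $\pi_j\le|\log(f_1/f_0)|$. By (B.1), whp $\pi_j(w_i,e_i)\le C\Delta t^2\le\rho$ for all $i$. Up to $\mathrm o(1)$ in total variation, the data therefore follow §B.1, with the shifted controls as the marked ones.

Take $g=\chi v$, where $\chi>0$ and $\chi^2$ is an independent $\chi^2_d$ variable. Then $g$ is $\mathsf N(0,I_d)$. The noise in a marked $u_i$ is independent of $Vg$, and $|Vg|^2\le Cd/n$ whp. So, uniformly in $i\in K$,
$$u_i'Vg\ge a\chi(2n)^{-1/2}-\mathrm o_{\mathsf P}(1).$$
Since $a^2d/n\ge cd^{3/2}/(n\ell^{12})\ge c\ell^{3/2}$, this exceeds $5t$ whp. Also $|u_i|^2\le4d$ for all $i$ whp. By Lemma B.1, the test decides for $\mathsf H_1$ whp.

The error probabilities sum to at most $1/2+\mathrm o(1)$, which contradicts Assumption 5.1. $\square$

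## C Proof for the algorithm

The bounds below hold for any choice of solutions to the programmes. By equivariance, take $\beta=0$ and $\sigma=1$. Write $b^*=\hat\beta_\zeta$. We may assume $\nu\le0.4$, so that $q\le n^{1-\nu}$.

We work on the event of Lemma A.1. For $D$ large in terms of $B$, the following also hold whp, for all $K\subset\zeta$ and all distinct $i,l\in\zeta$:
$$(n/D)I\preceq M_\zeta\preceq DnI,\quad\|M_K\|\le Dn\kappa(\#K),\quad|x_i|^2\le Dq,\quad|x_i'x_l|\le Dtq^{1/2}.\tag{C.1}$$
The last bound follows by conditioning on $x_l$ and using Assumption 2.1 with Boole's inequality. In particular, $\zeta\subset R_0$ and
$$\|M_K\|\le n/t\quad\text{for }K\subset\zeta\text{ with }\#K\le2n/t^2.\tag{C.2}$$
Let $G_0=\{i\in\zeta:|\varepsilon_i|>(1-6\gamma)t\}$. Mills' ratio and Markov's inequality give, whp,
$$\#G_0\le n^{12\gamma}=n^{\mathrm o(1)},\qquad\#\{i\in\zeta:|\varepsilon_i|>t^{1/2}/2\}\le n/t^2.\tag{C.3}$$

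### C.1 Screening and the initial fit

**Lemma C.1.** *Suppose $M_{R\cap\zeta}\preceq\Lambda I$. Let $S=\mathrm{Screen}(R,\Lambda)$ and $E=S\triangle(R\cap\zeta)$. Then $M_S\preceq2\Lambda I$, $M_E\preceq3\Lambda I$ and $\#E\le8\#(R\setminus\zeta)$. If $|x_j'v|\ge a>0$ for all $j\in R\setminus\zeta$, then $\#E\le8\Lambda|v|^2/a^2$.*

*Proof.* The matrix bounds hold because $\omega_i\ge1/2$ on $S$. Let $\Omega=\sum_{j\in R\setminus\zeta}\omega_j$. The indicator of $R\cap\zeta$ is feasible, so $\sum_{i\in R\cap\zeta}(1-\omega_i)\le\Omega+1/4$. Hence $\#E\le4\Omega+1/2$. As $\#E$ is an integer, $\#E\le8\Omega$. Finally, $\Omega\le\#(R\setminus\zeta)$, and the last condition gives $a^2\Omega\le\Lambda|v|^2$. $\square$

**Lemma C.2.** *For $\lambda_0$ close enough to one, step 1 ends whp with $|b|\le C/t$ and $|s-1|\le Ct^{-2/3}$.*

*Proof.* Let $H(b)=\sum_{i\in\zeta}(|\varepsilon_i-x_i'b|-|\varepsilon_i|)$. We have $\mathsf E|\varepsilon_i-a|-\mathsf E|\varepsilon_i|\ge c\min(a^2,|a|)$. Assumption 2.1 then gives $\mathsf EH(b)\ge cn|b|^2$ for $|b|\le1$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathsf E\sup_{|b|\le1}|H(b)-\mathsf EH(b)|\le C(np)^{1/2}$. So this supremum is at most $n/t^4$ whp.

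Consider any set $S$ with $M_S\preceq2DnI$ and $\#(S\triangle\zeta)\le\epsilon n$, where $t^{-2}\le\epsilon\le\epsilon_0$ and $\epsilon_0$ is a small constant. Replacing $\zeta$ by $S$ changes $H(b)$ by at most $\sum_{i\in S\triangle\zeta}|x_i'b|\le(3D\epsilon)^{1/2}n|b|$. For a large constant $C_1$, the criterion on $S$ is therefore positive on the sphere $|b|=C_1\epsilon^{1/2}\le1$. It is convex and vanishes at zero, so its minimizers lie inside that sphere.

For such a minimizer, at most $Cn\epsilon^{1/3}$ 'good' indices have $|x_i'b|>\epsilon^{1/3}$. The empirical distribution function of the 'good' $|\varepsilon_i|$ is uniformly within $\mathrm O_{\mathsf P}(n^{-1/2})$ of its expectation. So that of the absolute residuals on $S$ is within $C\epsilon^{1/3}$ of the same function. Thus
$$|b|\le C\epsilon^{1/2},\qquad|s-1|\le C\epsilon^{1/3}.\tag{C.4}$$

In the first call of Fit, Lemma C.1 allows $\epsilon=8(1-\lambda_0)$. Choose $\lambda_0$ so that $\epsilon\le\epsilon_0$ and (C.4) gives $|b|\le1$, $|s-1|\le0.1$.

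A 'good' index trimmed before the second call has $|\varepsilon_i|>t/5$ or $|x_i'b|>t/5$. There are at most $Cn/t^2$ of these. An 'outlier' that is kept has $|x_j'b|\ge t-1-0.55t\ge t/3$. By Lemma C.1, the second call satisfies (C.4) with $\epsilon=C/t^2$. $\square$

### C.2 The iteration

**Lemma C.3.** *Whp, $|\tilde b-b^*|\le C\gamma|b^*|+n^{-1+\mathrm o(1)}q^{1/2}$. For exogenous 'outliers', the first term can be omitted.*

*Proof.* Consider an iteration that starts from $b$ with $\delta=|b-b^*|\le C_2/t$, for a fixed large $C_2$. This holds initially by Lemmas A.1 and C.2. Since $|s-1|=\mathrm o(\gamma)$, the cut-off $(1-3\gamma)ts$ lies between $(1-4\gamma)t$ and $(1-2\gamma)t$.

*1. Screening errors.* An 'outlier' in $R_1\cup R_2$ has $|x_j'b|\ge2\gamma t-1\ge\gamma t+1$. Put $v=b$ in general and $v=b-b^*$ in the exogenous case. By Lemma A.1(d),
$$|x_j'v|\ge\gamma t\quad\text{for all }j\in(R_1\cup R_2)\setminus\zeta.\tag{C.5}$$
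A 'good' index in $R_2$ has $|\varepsilon_i|>t^{1/2}/2$ or $|x_i'b|>t^{1/2}/4$. By (C.1) and (C.3), there are at most $2n/t^2$ of these. With (C.2), Lemma C.1 therefore applies to both screens.

If a screen has budget $\Lambda$ and its residuals are bounded by $\bar e$, its errors change $\sum x_ie_i$ by at most
$$\|M_E\|^{1/2}\,\bar e\,(\#E)^{1/2}\le5\Lambda\bar e|v|/(\gamma t).$$
For both screens, $\Lambda\bar e\le Cnt^{1/2}$. The total change is thus at most $C\gamma n|v|$.

*2. Trimming errors.* A 'good' index outside $R_1\cup R_2$ belongs to $G_0$ or to
$$G_1=\{i\in\zeta:|x_i'(b-b^*)|>\gamma t\}.$$
By (C.1), $\#G_1\le n/t^2$. On $G_1$ we have $|e_i|\le C|x_i'(b-b^*)|/\gamma$. By (C.2), any subset of $G_1$ contributes at most $C\|M_{G_1}\|\delta/\gamma\le C\gamma n\delta$ to $\sum x_ie_i$. On $G_0\setminus G_1$ we have $|e_i|\le2t$. By (C.1) and (C.3), these indices contribute at most $n^{\mathrm o(1)}q^{1/2}$.

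*3. Contraction.* We have $\sum_{i\in\zeta}x_ie_i=-M_\zeta(b-b^*)$ and $\|I-M_\zeta/(Dn)\|\le1-D^{-2}$. The next value of $\delta$ is therefore at most
$$(1-D^{-2})\delta+C\gamma(\delta+|v|)+n^{-1+\mathrm o(1)}q^{1/2}.$$
Here $|v|\le\delta+|b^*|$ in general, and $|v|=\delta$ in the exogenous case. Since $\gamma\to0$, the total coefficient of $\delta$ is at most $1-D^{-2}/2$. The other terms are $\mathrm o(1/t)$, so the bound $\delta\le C_2/t$ is preserved. After $\lceil(\log n)^2\rceil$ iterations, the initial error contributes less than any power of $1/n$. $\square$

*Proof of Theorem 5.1.* Part (a) follows from Lemma C.3, because $|b^*|=\mathrm O_{\mathsf P}\{(p/n)^{1/2}\}$ and $q\le n^{1-\nu}$.

For (b), let $K=\tilde\zeta\setminus\zeta$, $G=\zeta\setminus\tilde\zeta$ and $e_i^*=y_i-x_i'b^*$. The normal equations give
$$M_{\tilde\zeta}(\hat\beta_{\tilde\zeta}-b^*)=\sum_{j\in K}x_je_j^*-\sum_{i\in G}x_ie_i^*.\tag{C.6}$$
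Put $m=\|M_{K\cup G}\|$ and $\mathcal E=\sum_{i\in K\cup G}e_i^{*2}$. It suffices to show that, whp,
$$m=\mathrm o(n),\qquad\mathcal E=\mathrm o(n),\qquad m\mathcal E=\mathrm o(n),\qquad\#(K\cup G)=\mathrm o(n).\tag{C.7}$$
Indeed, then $\|M_{\tilde\zeta}-M_\zeta\|=\mathrm o(n)$. The right side of (C.6) has norm at most $(m\mathcal E)^{1/2}=\mathrm o(n^{1/2})$. Further, the residual sums of squares on $\tilde\zeta$ and $\zeta$ differ by $\mathrm o(n)$. Below, (C.5) and $G_1$ refer to $b=\tilde b$.

*1. Exogenous 'outliers'.* By Lemma C.3, $|x_i'(\tilde b-b^*)|\le n^{-1+\mathrm o(1)}q\to0$ for all $i\in R_0$. So $R\subset\zeta$ by (C.5), and $G_1$ is empty. By Lemma C.1 and (C.1), step 3 removes nothing from $R$. Thus $K$ is empty and $G\subset G_0$. We get $m\le n^{\mathrm o(1)}q$ and $\mathcal E\le n^{\mathrm o(1)}$, which gives (C.7).

*2. General 'outliers' with $q\le n^{2/3}/\log n$.* By Lemmas A.1 and C.3, both $|\tilde b|^2$ and $|\tilde b-b^*|^2$ are at most $Cq/n$. By (C.5), there is a unit vector $v$ with
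$$(x_j'v)^2\ge a^2=ct^{3/2}n/q\quad\text{for all }j\in R\setminus\zeta .$$

Suppose $R_3$ contains $k\ge1$ 'outliers'. Gershgorin's theorem, applied to their matrix of inner products, gives
$$ka^2\le\|M_{R_3\setminus\zeta}\|\le Dq+kDtq^{1/2}.$$
Since $q^{3/2}\le n$, we have $a^2\ge2Dtq^{1/2}$. Hence $k\le2Dq/a^2\le q^2/n$ and $\|M_{R_3\setminus\zeta}\|\le2Dq$.

By Lemma C.1, the first screen in step 3 makes at most $8Dn/a^2\le Cqt^{-3/2}$ errors. By (C.1), each pair removed afterwards contains an 'outlier'. So $R\setminus R_3$ has at most $Cqt^{-3/2}$ 'good' indices, and (C.1) gives
$$\|M_{(R\setminus R_3)\cap\zeta}\|\le Cqt^{1/2}\le qt .$$
Lemma C.1 therefore applies to the last screen, which makes at most $8qt/a^2\le q^2/n$ errors. Altogether, $\#K\le2q^2/n$ and $\|M_K\|\le3qt$.

Next, (C.1) gives $\#G_1(\gamma t)^2\le C\{q+\#G_1\log(en)\}q/n$, so $\#G_1\le q^2/n$. The set $G$ is covered by $G_0$, $G_1$ and the errors of the last screen. Hence $\#G\le3q^2/n$ and $\|M_G\|\le Cq$.

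Finally, $|e_i^*|\le t+1$ on $G$, and $|e_j^*|\le t+|x_j'(\tilde b-b^*)|$ on $K$. Therefore
$$m\le Cqt,\qquad\mathcal E\le Ct^2q^2/n,\qquad m\mathcal E\le C(qt)^3/n\le Cn/t^3 .$$
This gives (C.7). $\square$
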